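\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{result}{Result}
\newcommand{\E}{\mathbb{E}}
\newcommand{\defn}[1]{\textbf{\emph{#1}}}
\title{The I/O Cost of a Deadline in Event Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Given a stream of $N$ keys and a threshold $T\ge2$, an \defn{event} is the $T$th occurrence of a key. Its \defn{flow time} $F$ is the time since that key first occurred. We study the I/O cost of reporting every event, possibly more than once, within $D(F)$ steps. RAM holds $M$ words, a block holds $B$ words, and a word has $w\ge2\log N$ bits.

Let $\Lambda$ be the number of iterations of $F\mapsto F+D(F)$ needed to get from $M$ to $N$. We show that the optimal cost is $\Theta(\Lambda/B)$ I/Os per item, provided that $\Lambda\le B/(Tw)$ and that $D$ is nondecreasing with $D(2F)=O(D(F))$ and $D(F)=O(FM/B)$. The lower bound holds in the cell-probe model, so it allows hashing, coding and randomization.

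In this range, a delay of $\alpha F$ costs $\Theta(\frac1B\lceil\log_{1+\alpha}\frac NM\rceil)$. For $\alpha\le1$, the time-stretch filter of Bender et al.\ is therefore optimal, including its logarithmic factor. For $\alpha=M/B$, the complexity is the sorting bound, with no indivisibility assumption and no conjecture.

Finally, we show that the answer changes when few stream items belong to keys that reach the threshold. For a range of parameters with a tall cache and blocks of at least polylogarithmic size, we give a zero-error algorithm that costs $O(\frac{\log B}{\alpha B})$ on such streams, and a matching zero-error lower bound.
\end{abstract}

\section{Introduction}

A system that monitors a fast stream must raise its alarms in time. Once its state outgrows RAM, this requirement competes with throughput, because disk accesses are cheap only in batches and batches take time to fill. In this paper, we determine how many I/Os a given deadline costs.

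Bender et al.~\cite{oedp} formalized the setting as the \defn{online event-detection problem}. In a stream $s_1,\dots,s_N$, there is an event at time $t$ if $s_t$ is the $T$th occurrence of its key. Their general algorithm for immediate reporting needs $T>N/M$, whereas their security application has $T=24$. To reach such thresholds, they allow a delay that grows with the flow time $F=t-t_1$, where $t_1$ is the time of the key's first occurrence. An algorithm has \defn{time stretch} $1+\alpha$ if it reports each event by time $t+\alpha F$. Their time-stretch filter, later implemented by Pandey et al.~\cite{lert}, uses $O(\frac{\alpha+1}{\alpha}\cdot\frac{\log(N/M)}B)$ I/Os per item. For constant $\alpha$, this exceeds the cost of a scan by a logarithmic factor, and these papers do not decide whether that factor is needed.

We consider an arbitrary nondecreasing \defn{deadline function} $D$. A solution must
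\begin{enumerate}
\item[(a)] report each event of flow time $F$ within $D(F)$ steps, and
\item[(b)] never report a key before its $T$th occurrence.
\end{enumerate}

\paragraph{Unrestricted algorithms.}
The problem only asks whether keys are equal, so hashing is a natural tool, and a lower bound for comparisons or indivisible keys would not settle its complexity. We let RAM and disk blocks hold arbitrary bits. In fact, our second algorithm gains by splitting keys.

\paragraph{Errors.}
Our algorithms never err. Our main lower bound also applies to algorithms that miss each event with probability $1/3$ and have false-positive probability $2^{-\Omega(w)}$ per key.

\subsection*{Deadlines in External Memory}

Two extremes have received much attention. If answers are due at once, we have a dictionary problem. Verbin and Zhang~\cite{vz} and Iacono and P\u{a}tra\c{s}cu~\cite{ip} proved cell-probe lower bounds for it, but their bounds concern queries that are answered one at a time. If answers are due only at the end, we can sort. The sorting bound of Aggarwal and Vitter~\cite{av} assumes comparisons or indivisible keys. Farhadi et al.~\cite{fhls} derived it for general algorithms from a network-coding conjecture. That conjecture has since been refuted, and Li, Li and Liu~\cite{lll} beat the sorting bound for some parameters. The closest unconditional result we know is due to Eenberg, Larsen and Yu~\cite{ely}, who showed that priority queues with DecreaseKey need $\Omega(\frac1B\log_{\log N}B)$ I/Os per operation.

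The standard way to add up costs over many time scales is information transfer~\cite{pd}, which classifies each read by when its block was last written. We use it for loose deadlines. Under tight deadlines, however, an algorithm can afford to rewrite old data constantly, and can mix keys of all ages in one block. The time of the last write then says little about what a block contains.

We instead measure the entropy of the blocks read in a time window, conditioned on the most recent keys. Revealing older keys lowers this entropy, and we show that every deadline forces a drop. The telescoping step is adapted from lower bounds for priority encoding transmission~\cite{pet} and harmonic video broadcasting~\cite{es}. There the receiver is passive and must learn everything. Our algorithm chooses what to read and only has to recognize a few keys. We handle this with a communication lemma and a second telescoping sum, which tracks the information carried by the addresses.

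\subsection*{Results}

Throughout, $M/B$ and $N/M$ exceed suitable constants. Let $\Lambda$ be the number of iterations of $F\mapsto F+D(F)$ needed to get from $M$ to at least $N$. Informally, $\Lambda$ counts the consecutive deadlines that a key lives through after it leaves RAM. Our main result says that each of them costs one pass over the data.

\begin{result}
Suppose that $D(2F)=O(D(F))$, $D(F)=O(FM/B)$ and $\Lambda\le B/(Tw)$. Then event detection with deadline function $D$ has amortized complexity $\Theta(\Lambda/B)$ I/Os per item.
\end{result}

The upper bound is deterministic. Theorems~\ref{thm:upper} and~\ref{thm:lower} state the two bounds for every nondecreasing $D$. For time stretch, we obtain a single formula for small and large $\alpha$.

\begin{result}
Let $0<\alpha\le M/B$ and $L=\lceil\log_{1+\alpha}(N/M)\rceil\le B/(Tw)$. Then event detection with time stretch $1+\alpha$ has amortized complexity $\Theta(L/B)$. If $\alpha\le1/32$, the lower bound holds even when writes are free.
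\end{result}

For constant $T$ and $\alpha$ and $w=\Theta(\log N)$, the hypothesis holds once $B$ is a large enough multiple of $\log^2N$. For $\alpha\le1$, the bound is $\Theta(\frac{\log(N/M)}{\alpha B})$, the cost of the time-stretch filter. Constant stretch thus costs a factor $\Theta(\log(M/B))$ more than merge sort when $N/M\ge M/B$. For $\alpha=M/B$, the total cost is $\Theta(\frac NB\log_{M/B}\frac NB)$. So the sorting bound, which can be beaten offline, holds unconditionally for finding duplicates under this deadline.

The hard streams for these results contain many events. Call a stream \defn{quiet} if at most $N/(B\log^3N)$ of its items belong to keys that reach the threshold. On quiet streams, $\log(N/M)$ is replaced by $\log B$.

\begin{result}
Suppose that $w=\Theta(\log N)$, $(Tw)^4\le B$, $B^2\le M\le N^{1-\Omega(1)}$, $\log_MN=O(\log B)$ and $B^{-1/4}\le\alpha\le1$. Among zero-error algorithms with time stretch $1+\alpha$, the optimal expected amortized cost on quiet streams is $\Theta(\frac{\log B}{\alpha B})$.
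\end{result}

For example, take $M=\sqrt N$, $B=\log^5N$, and constant $T$ and $\alpha$. General streams cost $\Theta(\log N/B)$ per item, and quiet streams cost $\Theta(\log\log N/B)$.

\section{Preliminaries}

This section fixes the model and the notation. Logarithms are in base 2 unless another base is shown, and $(a,b]$ denotes an interval of integers.

\paragraph{The model.}
Keys and disk addresses are words of $w\ge2\log N$ bits. An I/O reads or writes one block. \defn{Step} $t$ starts when $s_t$ arrives and ends when the next item is requested; step $N$ ends when the algorithm halts. Reports go to a write-only output at no cost. In the lower bounds, computation is free, and so is access to the current time and to a random string $\omega$.

\paragraph{Deadlines.}
The function $D$ maps positive reals to positive integers and is nondecreasing. An event at time $t$ with flow time $F$ is \defn{on time} if its key is reported in one of the steps $t,\dots,\min\{N,t+D(F)-1\}$. Time stretch $1+\alpha$ corresponds to $D(F)=\lfloor\alpha F\rfloor+1$.

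Let $f(x)=x+D(x)$. The \defn{orbit} of $x$ consists of the terms of $x,f(x),f(f(x)),\dots$ that are less than $N$, and $\Lambda(x)$ is their number. Thus $\Lambda(x)$ is nonincreasing, and $\Lambda=\Lambda(M)$.

\paragraph{Guarantees.}
An algorithm is \defn{exact} if, with probability 1, every event is on time and no key is reported before its $T$th occurrence. For a constant $0<\gamma\le1/2$, it is \defn{$\gamma$-reliable} if, on every stream, each event is on time with probability at least $2/3$, and each key with fewer than $T$ occurrences is reported with probability at most $2^{-\gamma w}$.

We allow a key that has reached the threshold to be reported again. Bender et al.\ suppress repeats by flagging reported keys, and our algorithms can do so when the flags fit in RAM. Allowing repeats only strengthens the lower bounds.

\paragraph{Information and communication.}
We use the standard properties of entropy $H$ and mutual information $I$. By Pinsker's inequality, the total variation distance between the law of $J$ given $P$ and the law of $J$ is at most $\sqrt{I(J;P)/2}$ on average over $P$. We also use the rectangle property: a deterministic two-party protocol produces transcript $\pi$ exactly when each player's input, on its own, is consistent with $\pi$. For a sequence $X$ and an interval $A$, we write $X_A$ for the entries in $A$ and $X_{>A}$ for the entries after $A$.

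\section{Event Detection With Arbitrary Deadlines}

In this section, we extend the leveled design of the time-stretch filter~\cite{oedp} to any $D$. We call the result the \defn{deadline filter}. We assume $D\le N$, since truncating $D$ changes neither the problem nor $\Lambda(\cdot)$.

\paragraph{Layout and schedule.}
Let $m$ be the power of two in $(M/16,M/8]$. We keep the last $m$ items in RAM and report $s_t$ if it occurs at least $T$ times among them. Let $x_0=m$ and $x_{i+1}=2x_i+D(x_i)$. There is a level $i$ for each $x_i<N$. Its \defn{period} $d_i$ is the largest power of two that is at most $D(x_i)$.

Level $i$ is an array of time-stamped items sorted by key. Every $d_i$ steps, we merge the last $d_i$ items into it, discard all but the most recent $x_{i+1}+d_i$ items, and report the keys that occur at least $T$ times.

These merges need the last $d_i$ items in sorted order. If $d_i\le m$, they are in RAM. For the other levels, we write a sorted run every $m$ steps. We build the runs for each larger period by multiway merging from the runs of the next smaller size. At step $N$, we sort the whole stream and report every key that has reached the threshold.

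\paragraph{Correctness.}
\begin{lemma}
The deadline filter is exact.
\end{lemma}
\begin{proof}
Each report is backed by $T$ occurrences. An event with $F<m$ is found in RAM at once. Otherwise $x_i\le F<x_{i+1}$ for some level $i$. Fewer than $d_i\le D(F)$ steps later, the stream ends or level $i$ is refreshed. In both cases all $T$ occurrences are counted.
\end{proof}

\paragraph{I/O complexity.}
\begin{theorem}\label{thm:upper}
For every $D$ and $T$, the deadline filter uses $O\big(\frac1B(\Lambda(M/32)+\log_{M/B}\frac NM)\big)$ amortized I/Os per item.
\end{theorem}
\begin{proof}
Since $x_{i+1}\ge f(x_i)$, there are at most $\Lambda(m)$ levels. Going from runs of size $d$ to runs of size $d'$ takes $O(1+\log_{M/B}(d'/d))$ passes. So the runs and the final sort take $O(\Lambda(m)+\log_{M/B}(N/M))$ passes in total.

Refreshing level $i$ costs $O((1+x_i/D(x_i))/B)$ per item. Below $x_i$, the orbit of $m/2$ advances by at most $D(x_i)$ at a time, so it has at least $\lfloor x_i/(2D(x_i))\rfloor$ terms in $[x_i/2,x_i)$. These intervals are disjoint. Hence $\sum_i x_i/D(x_i)\le2\Lambda(m/2)+2\Lambda(m)$.
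\end{proof}

\section{A Matching Lower Bound}

In this section, we prove the lower bound. We first describe the hard streams and bound the information needed to meet one deadline. We then add up these bounds, first for tight deadlines and then for loose ones.

Fix a $\gamma$-reliable algorithm and $2\le T\le B/w$. Hidden constants depend only on $\gamma$. Put
\[
\eta=\gamma/50,\qquad c=\gamma/200,\qquad \Lambda_0=B/(Tw)\ge1 .
\]
We assume $N>CM$ for a sufficiently large constant $C\ge48/c$, so $w$ is large too. Let $n$ be the largest power of two that is at most $N$, let $\rho$ be the power of two in $[2T,4T)$, and let $k$ be the least power of two that is at least $2\rho\Lambda_0/\eta$. Then $kw=O(B)$ and $k\le M$.

\subsection{Hard streams}

\paragraph{Layout.}
Cut $(0,n]$ into \defn{rounds} of length $\rho$. The last $T-1$ positions of a round form a \defn{probe}, which we name by its last position $e$. All other positions of the stream are \defn{data positions}. Let $X_1,\dots,X_N$ be independent uniform words. Data position $u$ holds $X_u$. Probe $e$ has a \defn{pointer} $P_e$, and all its positions hold $X_{P_e}$. The probe is \defn{fresh} if $P_e=e$.

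A \defn{segment} is an interval of length $k$ made of whole rounds. A probe may be \defn{assigned} to an earlier segment. It is then fresh with probability $1/2$, and otherwise points to a uniform data position of that segment. Unassigned probes are fresh. The pointers, $X$ and $\omega$ are mutually independent.

\paragraph{Tests.}
A \defn{test} consists of the following.
\begin{itemize}
\item A \defn{window} $W=(t,t']$ that does not split any round.
\item An interval $A\subseteq(0,t]$, made of $q=|A|/k$ segments $A_1,\dots,A_q$ from left to right.
\item Its \defn{own probes} $e_1,\dots,e_q$ in $W$, with $e_j$ assigned to $A_j$. We require that $\min\{N,e_j+D(e_j-u)-1\}\le t'$ for all $u\in A$.
\end{itemize}
We use families of tests in which no two tests share a probe, every assigned probe belongs to a test, and every position lies in the interval $A$ of at most $2\Lambda_0$ tests. A segment has at least $k/2$ data positions. So a given data position is the target of some pointer with probability at most $2\Lambda_0/k\le\eta$.

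Let $Z$ consist of $\omega$, all pointers, and the keys of all probes. Given $Z$, the words $X_p$ that are not the target of any pointer are independent and uniform. For each data position $u$, we get
\begin{equation}\label{eq:prior}
H(X_u\mid Z,X_{>u})\ge(1-\eta)w .
\end{equation}

\subsection{The cost of one test}

Fix a test. A \defn{protocol} for it involves Bob, who knows $s_{\le t}$, and Alice, who knows $s_W$. They share $\omega$ and are otherwise deterministic. At the end, Alice must know which keys the algorithm reports during $W$. Let $\Pi$ be the transcript.

We may declare \defn{hidden} any set of probes in $W$ that are assigned to segments after $A$. Let $V$ list the pointers of all probes that are neither own nor hidden. Define
\[
a=I(\Pi;P_{e_1},\dots,P_{e_q}\mid\omega,X,V),\qquad b=I(\Pi;X_A\mid Z,X_{>A}).
\]
The next lemma says that either Alice reveals $\Omega(1)$ bits per probe or Bob reveals $\Omega(w)$ bits per position of $A$. It is in the spirit of the bounds for lopsided set disjointness~\cite{mnsw,pat}, and its conditioning follows direct-sum arguments for information cost~\cite{bbcr}.

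\begin{lemma}\label{lem:test}
Every protocol for the test satisfies $b/w+ka\ge c|A|$.
\end{lemma}
\begin{proof}
If $a>q/200$, we are done, so assume $a\le q/200$. For a data position $u\in A_j$, let $\Pr_0$ and $\Pr_u$ denote probability conditioned on $P_{e_j}=e_j$ and on $P_{e_j}=u$, respectively.

\emph{Step 1: the transcript barely depends on one pointer.}
Let $J_j=(\Pi,\omega,X,V,P_{e_1},\dots,P_{e_{j-1}})$ and $a_j=I(J_j;P_{e_j})$. By independence and the chain rule, $\sum_ja_j=a$. Let $\Delta_u$ be the total variation distance between the laws of $J_j$ under $\Pr_0$ and $\Pr_u$. The probe is fresh with probability $1/2$. So by Pinsker's inequality and the triangle inequality, the average of $\Delta_u$ over the data positions of $A_j$ is at most $\sqrt{2a_j}$. The average over all data positions of $A$ is then at most $\sqrt{2a/q}\le0.1$.

\emph{Step 2: a product formula.}
Fix $u\in A_j$. Let $\Gamma$ consist of $\omega$, the pointers $V,P_{e_1},\dots,P_{e_{j-1}}$, the keys of the corresponding probes, and all $X_p$ with $p>u$ and $p\ne e_j$. It has the same law under $\Pr_0$ and $\Pr_u$. Let $\mathcal U$ be the event that no pointer in $\Gamma$ equals $u$, and fix a value of $\Gamma$ for which $\mathcal U$ holds.

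Let $x$ be the key of probe $e_j$, and let $y=X_u$. Under $\Pr_0$ they are independent and uniform. Under $\Pr_u$ they are equal and uniform. Alice's input is determined by $x$, the hidden pointers, and $P_{e_{j+1}},\dots,P_{e_q}$, because these pointers can only select words listed in $\Gamma$. Bob's input is determined by $y$ and $X_{<u}$. These pointers, the words $X_{<u}$, and the pair $(x,y)$ are independent, and the first two have the same laws under both measures.

By the rectangle property, each transcript $\pi$ therefore has nonnegative functions $p_\pi$, $p^+_\pi$ and $g_\pi$, depending on $\Gamma$, such that under both measures
\begin{align*}
\Pr[\Pi=\pi\mid\Gamma,x,y]&=p_\pi(x)\,g_\pi(y),\\
\Pr[\Pi=\pi\text{ and $x$ is reported in }W\mid\Gamma,x,y]&=p^+_\pi(x)\,g_\pi(y).
\end{align*}
Write a bar for the mean over a uniform word. Then $\sum_\pi\bar p_\pi\bar g_\pi=1$. Define
\[
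K=\{z: p^+_\Pi(z)>\bar p_\Pi/4\},
\]
and put $K=\emptyset$ when $\mathcal U$ fails. The set $K$ is a function of $(\Pi,\Gamma)$.

\emph{Step 3: $K$ is small.}
Under $\Pr_0$, the key $x$ occurs only $T-1$ times unless $X_{e_j}$ equals another $X_p$. So it is reported with probability at most $2^{-\gamma w}+N2^{-w}\le2\cdot2^{-\gamma w}$. By the product formula, this probability is at least $\frac14\E_0[|K|]\,2^{-w}$. Markov's inequality gives
\[
\Pr\nolimits_0\big[|K|>2^{(1-\gamma/2)w}\big]\le8\cdot2^{-\gamma w/2}\le0.05 .
\]

\emph{Step 4: $K$ often contains $X_u$.}
Under $\Pr_u$, suppose that $\mathcal U$ holds and that $X_u$ differs from every other $X_p$. Then there is an event at time $e_j$ with flow time $e_j-u$, and its deadline is in $W$. So, with probability at least $\frac23(1-\eta-N2^{-w})\ge0.6$, the event $\mathcal U$ holds and $x$ is reported in $W$. By the product formula, outcomes with $y\notin K$ contribute at most $\frac14\sum_\pi\bar p_\pi\bar g_\pi=\frac14$ to this probability. Hence $\Pr_u[X_u\in K]\ge0.35$. Since $J_j$ determines whether $X_u\in K$, we get $\Pr_0[X_u\in K]\ge0.35-\Delta_u$.

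\emph{Step 5: entropy.}
Without conditioning on $P_{e_j}$, the probability that $X_u\in K$ and $|K|\le2^{(1-\gamma/2)w}$ is thus at least $(0.3-\Delta_u)/2$. Since $(\Pi,Z,X_{>u})$ determines $K$,
\[
H(X_u\mid\Pi,Z,X_{>u})\le1+w-(0.3-\Delta_u)\gamma w/4 .
\]
Subtract this from \eqref{eq:prior} and sum over the data positions of $A$. By the chain rule and Step 1,
\[
b\ge\frac{|A|}2\Big(\frac{\gamma w}{20}-\frac{\gamma w}{50}-1\Big)\ge\frac{\gamma w|A|}{80}.\qedhere
\]
\end{proof}

\subsection{Tight deadlines}\label{sec:tight}

A single read lies in the windows of many tests. We now show that its information can be spent only once.

\paragraph{Records.}
Let $Y_r$ list, for each read in step $r$, the address and the step in which that block was last written (0 if never). Let $R_r$ be $Y_r$ together with the contents read. Let $Q$ be the expected total number of reads.

If step $r$ makes $\mu$ reads in expectation, then their number has entropy at most $\mu\log N+2/N$. This follows by taking the cross-entropy with the distribution $j\mapsto(1-1/N)N^{-j}$. Therefore
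\begin{equation}\label{eq:records}
\sum_rH(Y_r)\le3wQ+2,\qquad \sum_rH(R_r)\le(B+3)wQ+2 .
\end{equation}

\paragraph{The read protocol.}
For a window $W=(t,t']$, Bob sends the contents of RAM after step $t$, and Alice simulates $W$. Whenever she reads a block that she has not written, she sends its address and Bob returns its contents. The transcript $\Pi_W$ is determined by the RAM contents and $R_W$. It is also determined by $\omega$, $s_{\le t}$ and $Y_W$.

\paragraph{Nested windows.}
Let $F_1<\dots<F_\ell\le n/4$ and $d_1\le\dots\le d_\ell\le n/2$ be powers of two. Let $\mathcal W_i$ be the partition of $(n/2,n]$ into windows of length $d_i$, which we call level $i$. With $W=(t,t+d_i]\in\mathcal W_i$ we associate the interval $A=(t-2F_i,t-F_i]$.

\begin{lemma}\label{lem:aging}
For any joint distribution of the stream and of random variables $X_1,\dots,X_N,Z$,
\[
\sum_{i=1}^\ell\sum_{W\in\mathcal W_i}\big(I(\Pi_W;X_A\mid Z,X_{>A})-Mw\big)\le(B+3)wQ+2 .
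\]
\end{lemma}
\begin{proof}
Each summand is at most $I(R_W;X_A\mid Z,X_{>A})$. So level $i$ contributes at most $\Phi_i-\Phi_i'$, where
\[
\Phi_i=\sum_{W\in\mathcal W_i}H(R_W\mid Z,X_{>t-F_i}),\qquad
\Phi_i'=\sum_{W\in\mathcal W_i}H(R_W\mid Z,X_{>t-2F_i}),
\]
and $t$ is the left endpoint of $W$. A window of level $i+1$ with left endpoint $t$ is a union of windows of level $i$ with left endpoints $\tilde t\ge t$. For each of them, $t-F_{i+1}\le\tilde t-2F_i$. Entropy is subadditive and conditioning does not increase it, so $\Phi_{i+1}\le\Phi_i'$. The sum is thus at most $\Phi_1\le\sum_rH(R_r)$.
\end{proof}

\begin{lemma}\label{lem:tight}
Suppose also that $F_1\ge CM/8$ and $2D(4F_i)\le d_i\le F_i$ for all $i$. Let $\lambda=\sum_iF_i/d_i$. On some stream, the algorithm makes $\Omega(\min\{\lambda,\Lambda_0\}N/B)$ reads in expectation.
\end{lemma}
\begin{proof}
We first arrange that $\lambda\le2\Lambda_0$. If some $F_i/d_i$ exceeds $\Lambda_0$, keep only that level and double $d_i$ until $F_i/d_i\le\Lambda_0$. Otherwise discard levels until $\lambda\le2\Lambda_0$. This preserves the hypotheses and lowers $\min\{\lambda,\Lambda_0\}$ by at most a factor of 2.

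\emph{The tests.}
The numbers $z_i=kd_i/(2\rho F_i)$ are powers of two, and $\sum_i1/z_i=2\rho\lambda/k\le1$. By Kraft's inequality, there are pairwise disjoint residue classes of round numbers, one modulo each $z_i$. The first half of a window $W\in\mathcal W_i$ contains exactly $F_i/k$ rounds of class $i$. We take their probes as the own probes of the test $(W,A)$. The flow times involved are below $4F_i$, and $D(4F_i)\le d_i/2$, so the deadlines are in $W$. Each position lies in $A$ for at most $\lambda$ tests.

For a test of level $i$, we hide the probes in $W$ that belong to lower levels. Their segments lie after $t-2F_{i-1}\ge t-F_i$, as required. We use the read protocol.

\emph{The addresses.}
Let $\mathcal G(W,i)$ consist of $\omega$, $X$, all pointers of probes outside $W$, and the pointers of the probes in $W$ whose level is above $i$. Define
\[
\Psi_i=\sum_{W\in\mathcal W_i}H(Y_W\mid\mathcal G(W,i)),\qquad
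\Psi_i'=\sum_{W\in\mathcal W_i}H(Y_W\mid\mathcal G(W,i-1)).
\]
For a test of level $i$, we have $\mathcal G(W,i)=(\omega,X,V)$, and together with $Y_W$ this determines $\Pi_W$. So the values $a$ on level $i$ sum to at most $\Psi_i-\Psi_i'$.

For $i\ge2$, expand $H(Y_W\mid\mathcal G(W,i-1))$ by the chain rule over the windows $W'\subseteq W$ of level $i-1$, from left to right. The variable $\mathcal G(W',i-1)$ determines $\mathcal G(W,i-1)$ and all records before $W'$. So the term for $W'$ is at least $H(Y_{W'}\mid\mathcal G(W',i-1))$, which gives $\Psi_i'\ge\Psi_{i-1}$. Summing over all tests,
\[
\sum a\le\Psi_\ell\le\sum_rH(Y_r)\le3wQ+2 .
\]

\emph{The total.}
The lengths $|A|$ sum to $\lambda n/2$, and $M\le c|A|/2$ for every test. Lemmas~\ref{lem:test} and~\ref{lem:aging} give
\[
c\lambda n/4\le(B+3)Q+2+k(3wQ+2)=O(B(Q+1)).
\]
Since $\lambda n/B\ge C/2$ and $C$ is large, $Q=\Omega(\lambda n/B)$. Some stream costs at least this average.
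\end{proof}

\subsection{Loose deadlines}

When $D(F)$ is much larger than $F$, the terms $F_i/d_i$ are too small. Here we combine Lemma~\ref{lem:test} with information transfer~\cite{pd}, using a simulation like the one in~\cite{ely}.

\begin{lemma}\label{lem:loose}
Let $G_1<\dots<G_\ell$ be powers of two in $[CM/8,n/4]$ with $G_{i+1}\ge2(G_i+D(2G_i))$ for $i<\ell$. On some stream, the algorithm makes $\Omega(\min\{\ell,\Lambda_0\}N/B)$ I/Os in expectation.
\end{lemma}
\begin{proof}
Discard the top levels until $\ell\le\Lambda_0$. Form a tree whose nodes on level $i$ are the aligned intervals of length $G_i$ in $(0,n]$. The root, above level $\ell$, is $(0,N]$.

\emph{The tests.}
We make a test for each node $A=(t-G_i,t]$ in the first half of its parent. On level $\ell$, we take the nodes inside $(0,n/2]$. The window $W$ is the part of the parent after $A$. The own probes are those in $(t,t+G_i]$ whose round number is $i$ modulo $k/\rho$. As $\ell\le k/\rho$, no probe is shared. The flow times are below $2G_i$, so the deadlines are in $W$. Each position lies in $A$ for at most $\ell$ tests, and the lengths $|A|$ sum to $\ell n/2$. No probe is hidden.

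\emph{The protocol.}
Bob first sends the part of the stream before $A$, from which Alice computes the disk contents at the start of $A$. He then sends the RAM contents after step $t$ and the addresses written during $A$. Alice simulates $W$, and asks Bob for a block only if it was last written during $A$.

Let $Q^{\rm r}_A$ be the expected number of these requests, and let $Q^{\rm w}_A$ be the expected number of writes during $A$. We delimit lists with one extra bit per entry and one at the end. Alice's messages determine $\Pi$ given $(\omega,s_{\le t})$, so $a\le(w+1)Q^{\rm r}_A+1$. Bob's first message is independent of $X_A$ given $(Z,X_{>A})$. So $b$ is at most the expected length of the rest of the transcript:
\[
b\le Mw+(w+1)Q^{\rm w}_A+(Bw+w+1)Q^{\rm r}_A+2 .
\]
Since $M+k+1\le3M\le c|A|/2$, Lemma~\ref{lem:test} gives $c|A|/2\le2Q^{\rm w}_A+O(B)\,Q^{\rm r}_A$.

\emph{The total.}
A write is counted for at most $\ell\le B$ tests. A read is counted for $A$ only if the block's last write is in $A$ and the read is in the parent of $A$ but outside $A$. At most one node has this property. Summing over the tests gives the lemma.
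\end{proof}

\subsection{The tight bound}

\begin{theorem}\label{thm:lower}
For every $0<\gamma\le1/2$, there is a constant $C$ such that the following holds. Let $D$ be nondecreasing, $2\le T\le B/w$ and $N>CM$. Every $\gamma$-reliable algorithm has expected amortized cost
\[
\Omega\Big(\min\Big\{\frac{\Lambda(CM)}B,\ \frac1{Tw}\Big\}\Big)
\]
on some stream.
\end{theorem}
\begin{proof}
Call a power of two $x$ \emph{occupied} if the orbit of $CM$ meets $[x,2x)$. Then $CM/2<x\le n$, and this range holds at most $1+x/D(x)$ terms of the orbit. Call an occupied $x$ \emph{crowded} if $D(x)\le x/16$.

For each crowded $x$, form a level with $F=x/4$ and with $d$ the least power of two that is at least $2D(x)$. These levels satisfy the hypotheses of Lemma~\ref{lem:tight}, and $1+x/D(x)\le17F/d$. So the crowded ranges hold at most $17\lambda$ terms in total. Every other occupied range holds at most 17.

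To count the occupied ranges, let $G_1$ be the largest power of two that is at most $CM/4$. Let $G_{i+1}$ be the least power of two that is at least $2f(2G_i)$. Let $\ell\ge1$ be the last index with $G_\ell\le n/4$. Lemma~\ref{lem:loose} applies to $G_1,\dots,G_\ell$.

Consider the first term of the orbit that is at least $2G_i$. All later terms are at least $f(2G_i)>G_{i+1}/4$. So $[G_i,G_{i+1})$ contains at most four occupied ranges. Since $N<4G_{\ell+1}$, at most two lie above $G_{\ell+1}$. Therefore
\[
\Lambda(CM)\le17\lambda+17(4\ell+2),
\]
and one of the two lemmas gives the bound.
\end{proof}

\begin{corollary}\label{cor:law}
Suppose that $N\ge2CM$, $D(2F)=O(D(F))$, $\Lambda\le B/(Tw)$ and $\log_{M/B}(N/M)=O(\Lambda)$. Then the optimal amortized cost is $\Theta(\Lambda/B)$, both for deterministic exact algorithms and for $\gamma$-reliable algorithms.
\end{corollary}
\begin{proof}
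The orbit of $M/32$ has $O(1+M/D(M/32))=O(1+M/D(2CM))$ terms below $CM$, and at most $\Lambda(CM)$ other terms. Also $\Lambda(CM)\ge\max\{1,CM/D(2CM)\}$. So $\Lambda(M/32)$, $\Lambda$ and $\Lambda(CM)$ agree up to constant factors. Now apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

If $D(F)=O(FM/B)$, each iteration of $f$ multiplies its argument by $O(M/B)$. So the last hypothesis holds, and Result~1 follows.

\paragraph{Time stretch.}
Let $D(F)=\lfloor\alpha F\rfloor+1$, so that $D(2F)\le2D(F)$. In Result~2, the condition $L\le B/(Tw)$ forces $\alpha\ge1/B$. Hence $\alpha F\le D(F)\le2\alpha F$ for $F\ge M$, and $\Omega(L)\le\Lambda\le L$. As $\alpha\le M/B$, Corollary~\ref{cor:law} gives the bound $\Theta(L/B)$. If $\alpha\le1/32$, every occupied range is crowded. The lower bound then needs only Lemma~\ref{lem:tight}, which counts reads alone. This proves Result~2.

\paragraph{Summary.}
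To meet a deadline, an algorithm must either say which old keys it wants or read a constant fraction of their bits. One I/O supplies $O(w)$ bits for the first purpose and $O(Bw)$ bits for the second, and neither supply can be reused at another time scale.

\section{Quiet Streams}

In this section, we prove Result~3. We consider time stretch $1+\alpha$ and assume
\begin{equation}\label{eq:quiet}
w=\Theta(\log N),\qquad Tw\le B^{1/4},\qquad B^2\le M\le N^{1-\Omega(1)},\qquad B^{-1/4}\le\alpha\le1 .
\end{equation}

\subsection{The fingerprint filter}

On a quiet stream, it suffices to scan short fingerprints and to investigate the few that repeat $T$ times. The difficulty is that larger runs need longer fingerprints, and we cannot afford to fetch the missing bits from the keys at every level. We use a hierarchy of precisions with back pointers, an idea from the dictionary of Iacono and P\u{a}tra\c{s}cu~\cite{ip}; see also~\cite{cfs}.

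\paragraph{Fingerprints.}
We hash keys by multiplying them by a random nonzero element of $\mathrm{GF}(2^w)$. This is a bijection, and two distinct keys agree on the first $p$ hash bits with probability at most $2^{-p}$. A prefix of more than $w$ bits means the whole hash.

A sorted list of $2^i$ prefixes of length $i+p$ takes $O(p+1)$ bits per entry if we store the gaps in Elias gamma code. We start each block with an explicit value, so that a search takes $O(\log N)$ I/Os.

\paragraph{Layout.}
Let $\beta=3\lceil\log B\rceil$ and $\kappa=\lceil2/\alpha\rceil+1$. Let $h$ be the largest power of two with $2^h\le M/(8B)$, so $h=\Theta(\log M)$. Let $2^{i_0}$ be the largest power of two that is at most $\alpha M/8$. For $i\ge i_0$, level $i$ has one \defn{run}, sorted by hash, for each aligned interval of $2^i$ items. The \defn{stride} of level $i$ is $v(i)=\gcd(i-i_0,h)$.

Runs of level $i_0$ are sorted in RAM. Every other run is built as soon as its interval ends, by merging $2^{v(i)}$ \defn{source runs} of level $i-v(i)$. If $v(i)=h$, the run stores whole hashes. Otherwise it stores, for each item, a prefix of $i+v(i)+\beta$ bits and the $v(i)$-bit index of the item's source run. In this case the source level has stride at least $2v(i)$, so it stores enough bits.

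When we build a run of level $i$, we also write truncated copies of it, without source indices. For each power of two $v<v(i)$, a copy with prefix length $i+2v+\beta$ serves as the input to level $i+v$. One more copy, with prefix length $i+\beta$, is used for detection.

\paragraph{Event detection.}
Events with flow time below $2^{i_0}/\alpha$ are found among the last $\lceil M/8\rceil$ items, which we keep in RAM. Whenever a run of level $i$ is completed, we perform a \defn{check}: we merge the detection copies of the last $\kappa$ runs of that level. A prefix that occurs at least $T$ times is a \defn{candidate}.

For each candidate, we search the runs that contain it, then the source runs named by the matching entries, and so on until we reach whole hashes. We sort the keys found and report those that occur at least $T$ times. At step $N$, we sort the whole stream and report as before.

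\subsection{Analysis}

\paragraph{Correctness.}
Every report is backed by $T$ equal keys. For an event with $F\ge2^{i_0}/\alpha$, choose $i$ with $2^i\le\alpha F<2^{i+1}$. Unless the stream ends first, level $i$ is checked fewer than $2^i$ steps after the event. The check covers all $T$ occurrences because $F+2^i<\kappa2^i$. So the filter is exact.

\paragraph{I/O complexity.}
\begin{theorem}\label{thm:quietupper}
Assume \eqref{eq:quiet}, and let $N_*$ be the number of stream items whose key reaches the threshold. The fingerprint filter has expected amortized cost
\[
O\Big(\frac{\log B}{\alpha B}+\frac{\log_MN}B+\frac{N_*\log^3N}{\alpha N}\Big).
\]
\end{theorem}
\begin{proof}
A merge needs $2^h+O(\log h)$ buffers and a check needs $\kappa$, so both take one pass. Each list has $\Omega(\alpha M)=\Omega(Bw)$ entries. We may therefore count bits and divide by $Bw$.

There are $O(\log_MN)$ levels of stride $h$, and each moves $O(w)$ bits per item. The final sort costs no more. Charge each truncated copy to the level that reads it. Then a level of stride $v<h$ moves $O(v+\beta)$ bits per item, and there are at most $(\log N)/v$ such levels. Their total is $O((\log h+\beta)\log N)=O(\log B\log N)$. The checks move $O(\kappa\beta\log N)$ bits per item. This gives the first two terms.

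Strides increase along a chain of source runs, and every run that we search contains an item with the candidate prefix. So a candidate costs $O(\log^2N)$ I/Os for each of its items. Such an item either has a key that reaches the threshold, or shares its prefix with a different key in the same check. The latter has probability at most $\kappa2^{-\beta}$. An item takes part in $O(\kappa\log N)$ checks. The expected cost of the candidates per item is thus
\[
O\big((N_*/N+\kappa2^{-\beta})\,\kappa\log^3N\big),
\]
and $\kappa^22^{-\beta}\log^3N=O(1/B)$ by \eqref{eq:quiet}.
\end{proof}

\paragraph{Optimality.}
Finally, we show that an exact algorithm needs $\Omega(\log B)$ bits per key and deadline just to be sure that nothing has happened.

\begin{theorem}\label{thm:quietlower}
Assume \eqref{eq:quiet}. Every exact algorithm with time stretch $1+\alpha$ has expected amortized cost $\Omega(\frac{\log B}{\alpha B})$ on some stream with no events.
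\end{theorem}
\begin{proof}
Use the layout of Section~4.1, but make all probes fresh and let $X_1,\dots,X_N$ be a uniform sequence of \emph{distinct} words. The stream has no events. Let $Q$ be the expected number of reads. We may assume $Q\le n/\sqrt B$, since otherwise we are done. For almost every $\omega$, the algorithm is correct on all streams.

Use the nested windows of Section~\ref{sec:tight}, with one level for each power of two $F\in[Mw,n/32]$ and with $d$ the power of two in $[8\alpha F,16\alpha F)$. There are $\Theta(\log N)$ levels. Fix a window $W=(t,t+d]$ and its interval $A$, and run the read protocol. Consider the $q=d/(16\rho)$ probes in the first $d/16$ positions of $W$.

Let $K$ be the set of keys $y$ with the following property: some sequence of $t$ keys, consistent with Bob's side of $\Pi_W$, contains $y$ exactly once, at a position in $A$. The set $K$ is determined by $(\Pi_W,\omega)$, and it contains $X_u$ for every data position $u\in A$.

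None of the $q$ probe keys is in $K$. Suppose that one is, and replace $s_{\le t}$ by the sequence that witnesses this. By the rectangle property, the reports during $W$ do not change, so this key is not reported in $W$. But it now has an event with flow time below $3F$, due by time $t+d/16+3\alpha F\le t+d$. This contradicts exactness.

Let $a_W=H(\Pi_W\mid\omega,s_{\le t})$. Given $(\omega,s_{\le t})$, the $q$ probe keys have entropy at least $q\log(2^w-N)$. Given $\Pi_W$ as well, they have entropy at most $q\,\E\log(2^w-|K|)$. The difference is at most $a_W$, so
\[
2^{-w}\,\E|K|\le a_W/q+2/N .
\]
For a data position $u\in A$, we have $H(X_u\mid\omega,X_{>u})\ge w-1$ and $H(X_u\mid\Pi_W,\omega)\le\log\E|K|$. Therefore
\[
I(\Pi_W;X_u\mid\omega,X_{>u})\ge-\log(a_W/q+2/N)-1 .
\]

Alice sends at most $w+1$ bits per read, plus one final bit. On each level, a window has at most $2dQ/n\le2d/\sqrt B$ expected reads on average. So the average of $a_W/q$ is $O(Tw/\sqrt B+T/d)=O(B^{-1/4})$. By Jensen's inequality and the chain rule, the average of $I(\Pi_W;X_A\mid\omega,X_{>A})$ over the level is at least $\frac F2(\frac14\log B-O(1))$.

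Now apply Lemma~\ref{lem:aging} with $Z=\omega$. Since $Mw\le F$, each level contributes $\frac n{2d}\cdot\Omega(F\log B)=\Omega(\frac n\alpha\log B)$. Hence $(B+3)wQ+2=\Omega(\frac n\alpha\log B\log N)$, which proves the theorem.
\end{proof}

Result~3 follows from Theorems~\ref{thm:quietupper} and~\ref{thm:quietlower}.

\section{Conclusion}

Within the ranges above, a deadline function $D$ costs $\Theta(\Lambda)$ passes over the stream, however the algorithm encodes its data. In the worst case, the levels of the time-stretch filter are thus inherent in the problem. On quiet streams the passes remain, but each needs only $\Theta(\log B)$ bits per key.

Our bounds need not match in two regimes. When $\Lambda>B/(Tw)$, the lower bound stays at $\Omega(1/(Tw))$, because addresses can then carry enough information to single out individual keys. When $\Lambda=o(\log_{M/B}(N/M))$, the upper bound is dominated by the cost of sorting. Our method depends on deadlines and gives no new lower bound for offline sorting.

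\end{document}
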